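# Near-Optimal Change-Point Analysis in One Pass for Smooth and Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized methods segment $T$ observations by minimizing the sum of the segment costs plus a penalty $\beta$ per segment. When the cost has no closed form, as in logistic regression, existing solvers store the data and revisit them many times. This paper shows that one pass gets within $\epsilon$ per segment of the global optimum. We assume that the losses are convex with Lipschitz gradients and Hessians, and that their sum over every short window is strongly convex with near-minimizers inside the parameter space. Our sequential Newton method is deterministic, and its guarantee holds on every such sequence, whatever the number, size and spacing of the changes. For fixed regularity constants and a logarithmic penalty and window length, its working memory is $d^2\epsilon^{-2}\,\mathrm{polylog}(T)$ numbers in dimension $d$. A randomized variant needs no second derivatives when the parameter space is bounded. Conversely, the squared loss in dimension of order $\log T$ requires $\Omega(\min\{(\beta/\epsilon)^2,T^{2/3}\})$ bits, and a nonsmooth strongly convex loss in the plane requires memory polynomial in $T/\beta$.

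## 1 Introduction

Change-point analysis divides an ordered data set into stretches that can each be described by one parameter value. A standard estimator minimizes a likelihood-based cost with an $l_0$ penalty. Dynamic programming computes it exactly (Jackson et al., 2005). The PELT rule (Killick et al., 2012) makes this fast when changes are frequent. Functional, dual and geometric pruning also work well when changes are rare (Maidstone et al., 2017; Runge et al., 2025; Romano et al., 2026). These last methods are designed for losses with sufficient statistics, and there are sequences on which they prune nothing (Runge et al., 2025, Proposition 2).

Generalized linear models are harder, because each segment cost is itself an optimization problem over the raw data. Zhang and Dawn (2022) proposed to replace each refit by one gradient or quasi-Newton step; see also Li and Zhang (2024). In their experiments this method, called SE, was hundreds of times faster than PELT and about as accurate. They give no guarantee for the segmentation, however, and their algorithm rereads each segment to evaluate its cost. Their bound on the error of a single cost can also fail when the segment contains a change (Section 2.2). It was therefore unclear whether sequential updating can solve the penalized problem at all. We show that it can.

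1. We give a deterministic algorithm that makes one pass over the data. Under the smoothness, curvature and interiority conditions A1–A4 of Section 4, its output is an exact minimizer of the penalized criterion after each segment cost is raised by at most $\epsilon$ (Theorem 4.1). There is no probabilistic assumption. The conditions hold with high probability in logistic and Poisson regression with bounded nondegenerate covariates and an arbitrary bounded sequence of coefficients (Proposition 4.3).

2. On a bounded parameter space, a randomized version gives the same guarantee with high probability, without the condition A4 on second derivatives (Theorem 4.2).

3. The memory of the deterministic algorithm grows like $\epsilon^{-2}$. We prove that this exponent is optimal, already for the squared loss in logarithmic dimension (Theorem 5.1). We also prove that smoothness cannot be dropped (Theorem 5.2).

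| | PELT | SE | Algorithm 1 |
|---|---|---|---|
| Bound on the number of candidates | $T$ | $T$ | $O(N\log T)$ |
| Bound on the observations stored | $T$ | $T$ | $N$ |
| Error in the penalized cost | $0$ | no bound given | $\epsilon$ per segment |

*Table 1: Worst-case guarantees under A1–A4. Here $N=\epsilon^{-2}\mathrm{polylog}(T)$ when the regularity constants are fixed and the penalty and window length are $O(\log T)$.*

Three other lines of work are close to ours. Reliever (Qian et al., 2025) shares $O(T)$ model fits among all segments, but it keeps the data and its guarantees are statistical. Guha et al. (2006) compute least-squares segmentations in one pass within a factor $1+\gamma$ of the optimum. On noisy data this permits an error of order $\gamma T$, far above a logarithmic penalty. In online prediction, start points are thinned on a fixed schedule, and keeping logarithmically many of them multiplies the price of each change by a logarithmic factor (Hazan and Seshadhri, 2009; György et al., 2012). To our knowledge, a worst-case error of $\epsilon$ per segment has not been obtained in polylogarithmic memory before, even for a change in mean.

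Section 2 sets up the problem. Section 3 describes the algorithms and Section 4 states their guarantees. Section 5 gives the lower bounds, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Dynamic Programming and Pruning

### 2.1 Dynamic programming

Let $z_1,\dots,z_T$ be the data, with $T\ge2$, and let $\Theta\subseteq\mathbb R^d$ be closed and convex. Write $l_i(\theta)=l(z_i,\theta)$ for the loss of the $i$th observation. For a segment $(s,t]$, put
$$L_{s,t}(\theta)=\sum_{i=s+1}^t l_i(\theta),\qquad C(s,t)=\min_{\theta\in\Theta}L_{s,t}(\theta),$$
where the minima are assumed to be attained. A segmentation $0=\tau_0<\dots<\tau_{k+1}=T$ has penalized cost
$$\mathrm{Cost}(\boldsymbol\tau)=\sum_{j=0}^k\{C(\tau_j,\tau_{j+1})+\beta\}.\tag{1}$$
The optimal cost of the first $t$ observations satisfies
$$F(0)=0,\qquad F(t)=\min_{0\le s<t}\{F(s)+C(s,t)+\beta\}.\tag{2}$$
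We call $\hat{\boldsymbol\tau}$ *$\epsilon$-optimal* if $\mathrm{Cost}(\hat{\boldsymbol\tau})\le \mathrm{Cost}(\boldsymbol\tau)+\epsilon(k+1)$ for every $k$ and every $\boldsymbol\tau$ with $k$ change-points.

### 2.2 Which costs must be accurate

Theorem 4.1 of Zhang and Dawn (2022) states that the average of their gradient iterates has excess mean loss $O(\log n/n)$ on a segment of length $n$ containing one change. The following example contradicts that statement.

Take $l_i(\theta)=(\theta-z_i)^2/2$ on $[-2,2]$. Let $z_i=0$ for $i\le \xi=n/2$ and $z_i=1$ afterwards, so that permuting either half has no effect. Their update is $\theta_t=\theta_{t-1}-2(\theta_{t-1}-z_t)/(t-1)$. Started at zero, it gives $\theta_t=0$ for $t\le\xi$ and
$$\theta_t=1-\frac{(\xi-1)(\xi-2)}{(t-1)(t-2)},\qquad t>\xi\ge3.$$
The average iterate tends to $1/4$, whereas the minimizer is $1/2$. The excess mean loss thus tends to $1/32$.

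Overestimating the cost of such a segment is harmless, since no good segmentation uses it. Consider instead a segment of an optimal segmentation, with fitted parameter $\theta$. Giving a subinterval $(j,k]$ its own parameter adds at most two penalties, so $L_{j,k}(\theta)\le C(j,k)+2\beta$. This motivates the following definition, in which $b=5\beta$.

**Definition 2.1.** A segment $(s,t]$ is *balanced at* $\theta\in\Theta$ if $L_{j,k}(\theta)\le C(j,k)+b$ for all $s\le j<k\le t$.

Inequalities of this kind appear in consistency proofs (Wang et al., 2020) and as constraints in multiscale inference (Frick et al., 2014). We use them for computation. For smooth losses, balance forces the partial sums of the gradients at $\theta$ to grow at most like a square root, as they would if the data were in random order. The penalty therefore supplies the regularity that sequential updating needs, on the segments where it is needed.

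## 3 Methodology

The algorithms use an integer $N$ and constants $\rho,\eta>0$, which are specified in Section 4. An *$\eta$-minimizer* of a function is a point of $\Theta$ whose value is within $\eta$ of the minimum over $\Theta$. Segments of length at most $N$ are fitted directly. For a longer segment $(s,t]$ we maintain a *summary*, which consists of an estimate $\hat\theta_{s,t}\in\Theta$ and an upper bound $U_{s,t}$ on the function $L_{s,t}$.

### 3.1 Sequential Newton summaries

Fix $s$, write $n=t-s$, and set $\rho_i=\rho/\sqrt{\max(i,N)}$. Let $c_1=\dots=c_N$ be an $\eta$-minimizer of $L_{s,s+N}$. For $n\ge N$, define
$$Q_n(v)=\sum_{i=1}^n\Big\{l_{s+i}(c_i)+\nabla l_{s+i}(c_i)^\top(v-c_i)+\tfrac12(v-c_i)^\top\nabla^2l_{s+i}(c_i)(v-c_i)\Big\},$$
$$E_n(v)=\frac M{24}\sum_{i=1}^n\Big\{27\rho_i^3+\frac{\|v-c_i\|^4}{\rho_i}\Big\},$$
where $M$ is the Lipschitz constant of the Hessians. Let $w_n$ minimize $Q_n$ over $\mathbb R^d$, and let $\mathcal P_\Theta$ be the Euclidean projection. We set
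$$\hat\theta_{s,t}=c_{n+1}=\mathcal P_\Theta(w_n),\qquad U_{s,t}=Q_n+E_n.$$
While the projection is inactive, this is the sequential Newton recursion
$$H_n=H_{n-1}+\nabla^2l_{s+n}(c_n),\qquad c_{n+1}=c_n-H_n^{-1}\nabla l_{s+n}(c_n),\qquad n>N,$$
with $H_n=\nabla^2Q_n$. The function $E_n$ is a quadratic form in $(1,v,\|v\|^2)$. A summary therefore occupies $O(d^2)$ numbers, and updating it requires only the new observation.

**Remark 3.1.** The recursion is a close variant of the one in Zhang and Dawn (2022) and is related to the extended Kalman filter (Bertsekas, 1996). The term $E_n$ dominates the cubic remainder bound used by Nesterov and Polyak (2006). It ensures that a segment on which the recursion fails never looks cheaper than it is.

### 3.2 Knockout pruning

A *block of level* $j\ge0$ is a set $I=\{k2^j,\dots,(k+1)2^j-1\}$ of start points, with $k\ge0$. For $j\ge1$, the block is *due* at time $\max I+N2^j$. By then each of its halves contains exactly one surviving candidate. We compare these two at a common parameter value and keep the better one.

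**Algorithm 1 (Sequential updating with knockout pruning).** Set $\hat F(0)=0$ and $R_1=\{0\}$. For $t=1,\dots,T$:

1. Read $z_t$ and keep the last $N$ observations. For each $s\in R_t$ with $t-s\le N$, find an $\eta$-minimizer $c$ of $L_{s,t}$ and put $\hat C(s,t)=L_{s,t}(c)$. If $t-s=N$, start the summary of $s$.
2. For every other $s\in R_t$, update its summary and put $\hat C(s,t)=U_{s,t}(\hat\theta_{s,t})$.
3. Compute $\hat F(t)=\min_{s\in R_t}\{\hat F(s)+\hat C(s,t)+\beta\}$ and output a minimizer $\tau^*(t)$.
4. For each block due at time $t$, let $s_1<s_2$ be its two candidates and put $v=\hat\theta_{s_2,t}$. Delete the one with the larger value of $\hat F(s)+U_{s,t}(v)$, breaking ties arbitrarily.
5. Let $R_{t+1}$ consist of $t$ and the remaining candidates.

The segmentation at time $t$ is given by $\tau^*(t),\tau^*(\tau^*(t)),\dots$. The algorithm never reads these outputs back, so we do not count them as working memory. Alternatively, each candidate can carry its own list of change-points.

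**Remark 3.2.** The layout of the blocks follows exponential histograms (Datar et al., 2002). Choosing the surviving start points from the data has precedents in source coding (Shamir and Merhav, 1999). Our analysis shows that one comparison remains nearly correct for every continuation of the data in which the deleted candidate would matter.

### 3.3 Summaries without second derivatives

If the Hessian is unavailable or not Lipschitz, we linearize each loss and subsample the remainders. Taylor expansions are used as control variates in a similar way by Bardenet et al. (2017).

Fix $s$. For $i>N$, let $p_i=N/i$ and draw independent $\xi_i\sim\mathrm{Bernoulli}(p_i)$. With $\Lambda$ the Lipschitz constant of the gradients, define
$$g_i(v)=l_{s+i}(c_i)+\nabla l_{s+i}(c_i)^\top(v-c_i),\qquad B_i=l_{s+i}-g_i,\qquad W_i(v)=\frac{\Lambda^2\|v-c_i\|^4}{4p_i}.$$
For $n=t-s\ge N$ and a constant $\lambda>0$, put
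$$U_{s,t}=L_{s,s+N}+\sum_{i=N+1}^n\Big(g_i+\frac{\xi_i}{p_i}B_i+\lambda W_i\Big)+\frac\eta8.\tag{3}$$
Let $\hat\theta_{s,t}=c_{n+1}$ be an $\eta/2$-minimizer of this convex function. The summary stores the first $N$ observations, the sampled pairs $(z_{s+i},c_i)$, and $O(d^2)$ coefficients.

## 4 Convergence Analysis

The following conditions are deterministic. They involve a window length $m$ and constants $\Lambda,\mu,r,M$, all known to the algorithm.

- **A1.** Each $l_i$ is convex on $\Theta$ and has a $\Lambda$-Lipschitz gradient there.
- **A2.** Each window sum $L_{s,s+m}$ is $m\mu$-strongly convex on $\Theta$.
- **A3.** If $\theta\in\Theta$ and $L_{s,s+m}(\theta)\le C(s,s+m)+b$ for some $s$, then $\Theta$ contains the ball of radius $r$ about $\theta$.
- **A4.** Each $l_i$ has a Hessian that is $M$-Lipschitz on $\Theta$ in the operator norm.

When $\Theta=\mathbb R^d$, A3 holds with $r=\infty$. We enlarge $\Lambda$ if necessary so that $\Lambda\ge\max(\mu,8b/r^2)$. For $0<\epsilon\le\beta$, set
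$$\kappa=\frac\Lambda\mu,\qquad J=\lceil\log_2T\rceil,\qquad \eta=\frac{\epsilon}{2J+2},\qquad \rho=\frac{16\sqrt{\Lambda b}}{\mu}.$$

**Theorem 4.1.** *Assume A1–A4. Run Algorithm 1 with the summaries of Section 3.1 and*
$$N=\Big\lceil\max\Big\{m,\ \frac{8\Lambda b\rho^2}{\eta^2},\ \frac{(27M\rho^3)^2}{\eta^2}\Big\}\Big\rceil
=O\Big(m+\Big(\kappa^2+\frac{\kappa^3\beta M^2}{\mu^3}\Big)\frac{\beta^2\log^2T}{\epsilon^2}\Big).$$

*(i) There are numbers $\tilde C(s,t)\in[C(s,t),\,C(s,t)+\epsilon]$ such that, for every $t\le T$, the output exactly minimizes (1) on the first $t$ observations with $\tilde C$ in place of $C$. In particular, it is $\epsilon$-optimal.*

*(ii) The working memory is $N$ observations and $O(d^2N\log T)$ numbers. Each observation triggers at most $N$ fits on at most $N$ points each, and $O(N\log T)$ Newton updates.*

**Theorem 4.2.** *Assume A1–A3, let $\Theta$ have finite diameter $D$, and let $0<\delta<1$. Put $\Gamma=T\kappa\beta(2+D/\rho)/(\epsilon\delta)$. There are choices of $\lambda$ and of*
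$$N=O\big(m+d\,\kappa^4(\beta/\epsilon)^2\log^3T\,\log\Gamma\big)$$
*for which the following holds on each fixed data sequence with probability at least $1-\delta$. Algorithm 1 with the summaries (3) satisfies part (i) of Theorem 4.1. It stores $O(N^2\log^2T)$ observations and points of $\Theta$, and $O(d^2N\log T)$ further numbers.*

**Remark 4.1.** If the exact minimizer has $k$ change-points and beats every other segmentation by more than $\epsilon(k+1)$, the output coincides with that of PELT. The guarantee is also local. By part (i), the output between any two of its own change-points is $\epsilon$-optimal for that stretch alone, however many changes occur elsewhere.

**Remark 4.2.** With $\Theta=\mathbb R^d$ and $m=1$, A1–A4 hold on every data set for the loss $\|z-\theta\|^2/2$. They also hold on every data set with bounded covariates for the logistic loss plus $\mu\|\theta\|^2/2$. The next result covers unpenalized generalized linear models.

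**Proposition 4.3.** *Let $l_i(\theta)=\psi(x_i^\top\theta)-y_ix_i^\top\theta$, where $\psi(a)=\log(1+e^a)$ or $\psi(a)=e^a$. Let the pairs $(x_i,y_i)$ be independent, with $\|x_i\|\le B$ and $E[x_ix_i^\top]\succeq\sigma I$. Suppose that $y_i$ given $x_i$ follows the corresponding logistic or Poisson model with coefficient $\theta_i$, where $(\theta_i)$ is any fixed sequence with $\|\theta_i\|\le A$. Keep $d,A,B$ and $\sigma>0$ fixed, and let $\Theta$ be a sufficiently large fixed ball about the origin.*

*Then, with probability at least $1-1/T$, A1–A4 hold with $m=O(\beta+\log T)$, $r=1$, $\Lambda=O(1+\beta)$ and constant $\mu,M$. For $\beta=O(\log T)$, the memory in Theorem 4.1 is then $\epsilon^{-2}\mathrm{polylog}(T)$.*

## 5 Lower Bounds

The bounds below concern a weaker task than the one solved in Section 4. Say that a randomized one-pass algorithm *succeeds* if, on each input and with probability at least $2/3$, it reports after reading $z_T$ the last change-point of some $\epsilon$-optimal segmentation. A segmentation with no change is reported as $0$.

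**Theorem 5.1.** *Let $l(z,\theta)=\|z-\theta\|^2/2$, $\Theta=\mathbb R^d$, $d\ge2+16\log T$ and $\epsilon\ge0$. Once $\beta/\epsilon$ and $T$ exceed an absolute constant, every successful algorithm uses $\Omega(\min\{(\beta/\epsilon)^2,T^{2/3}\})$ bits.*

**Remark 5.1.** For this loss $m=\kappa=1$ and $M=0$. A summary reduces to the sum of the observations and the sum of their squared norms, so Theorem 4.1 uses $O(d(\beta/\epsilon)^2\log^3T)$ numbers. Its proof leaves room to round each $\hat C$ up to a multiple of $\eta$, so logarithmic precision suffices when the data and $\epsilon$ have logarithmic precision. The two bounds therefore match up to powers of $\log T$ when $d=\lceil 2+16\log T\rceil$ and $\beta/\epsilon\le T^{1/3}$.

**Theorem 5.2.** *Let $\beta\ge1$ and $\epsilon\le\beta/4$, and let $\Theta\subset\mathbb R^2$ be the disc of radius $\sqrt{10\beta}+2$ about the origin. For $z=(x,y,a)$, let*
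$$l(z,\theta)=\tfrac12\|\theta-y\|^2+\max(x^\top\theta-a,0).$$
*Once $T/\beta$ exceeds an absolute constant, every successful algorithm uses $\Omega((T/\beta)^{1/10})$ bits. This holds even on inputs that have $\|x\|,\|y\|,|a|\le1$ and satisfy A2 and A3 with $m=\mu=r=1$.*

## 6 Concluding Remarks

Sequential updating solves the penalized problem because it is accurate on balanced segments and can be made conservative on all others. Our tuning constants come from a worst-case analysis and are too large to recommend in practice. We have not tested smaller values numerically. The theory does not cover fits near the boundary of $\Theta$ or the Lasso costs considered by Zhang and Dawn (2022). The best power of $\log T$ remains open, as does the best power of $1/\epsilon$ in fixed dimension.

## 7 Appendix

### 7.1 Balanced segments and summaries

We use throughout that $\eta\le\epsilon\le\beta=b/5$ and $\rho^2\ge256b/\mu$.

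**Lemma 7.1.** *Assume A1–A3.*

*(i) Let $f$ have a $\Lambda a$-Lipschitz gradient on $\Theta$, with $a\ge1$. If $f(v)\le\inf_\Theta f+b$ and $\Theta$ contains the ball of radius $r/2$ about $v$, then $\|\nabla f(v)\|\le\sqrt{2\Lambda ab}$.*

*(ii) Let $(s,t]$ be balanced at $\theta$, with $n=t-s\ge m$. Then $\Theta$ contains the ball of radius $r$ about $\theta$, and $L_{s,t}$ is $n\mu/2$-strongly convex. Every $w\in\Theta$ with $L_{s,t}(w)\le L_{s,t}(\theta)+b$ satisfies $\|w-\theta\|\le\rho/\sqrt{2n}$.*

*Proof.* (i) Move from $v$ a distance $h=\sqrt{2b/(\Lambda a)}\le r/2$ against the gradient. Smoothness gives $-b\le-h\|\nabla f(v)\|+\Lambda ah^2/2$. Hence $\|\nabla f(v)\|\le2b/h=\sqrt{2\Lambda ab}$.

(ii) The first claim follows from A3 applied to $(s,s+m]$. The second holds because disjoint windows cover $m\lfloor n/m\rfloor\ge n/2$ observations and the remaining losses are convex. The points $\theta$ and $w$ have excess loss at most $b$ and $2b$. They therefore lie within $\sqrt{4b/(n\mu)}$ and $\sqrt{8b/(n\mu)}$ of the minimizer. These distances sum to at most $5\sqrt{b/(n\mu)}\le\rho/\sqrt{2n}$. ∎

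The analysis of Algorithm 1 uses only two properties of the summaries. They are required for all $s,t$ with $n=t-s\ge N$.

- **P1.** $U_{s,t}\ge L_{s,t}$ on $\Theta$.
- **P2.** Whenever $(s,t]$ is balanced at $\theta$:
  - (a) $\|\hat\theta_{s,t}-\theta\|\le\rho/\sqrt n$;
  - (b) $U_{s,t}(v)\le L_{s,t}(v)+\eta$ for all $v\in\Theta$ with $\|v-\theta\|\le2\rho/\sqrt n$;
  - (c) $U_{s,t}(\hat\theta_{s,t})\le L_{s,t}(\theta)+\eta$.

We also use that $N\ge8\Lambda b\rho^2/\eta^2$ implies
$$\rho/\sqrt N\le\sqrt{b/(8\Lambda)}\le r/8.\tag{4}$$

**Lemma 7.2.** *In the setting of Theorem 4.1, the Newton summaries satisfy P1 and P2.*

*Proof.* By convexity and A2, $H_n\succeq H_N\succ0$, so $w_n$ is well defined. The $i$th Taylor remainder is at most $M\|v-c_i\|^3/6$ in absolute value. The inequality of arithmetic and geometric means gives $x^3\le(a^3+3x^4/a)/4$ for $x\ge0$ and $a>0$. Taking $a=3\rho_i$ yields
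$$|L_{s,s+n}-Q_n|\le E_n\quad\text{on }\Theta,\tag{5}$$
which proves P1.

Now let $(s,t]$ be balanced at $\theta$. We show by induction that $\|c_i-\theta\|\le\rho_i$ for $i\le t-s+1$. For $i\le N$ this is Lemma 7.1(ii). Suppose it holds for all $i\le n$, where $N\le n\le t-s$. We have
$$\sum_{i\le n}\rho_i\le2\rho\sqrt n,\qquad \sum_{i\le n}\rho_i^2\le2\rho^2\sqrt{n/N},\qquad \sum_{i\le n}\rho_i^3\le\frac{3\rho^3}{\sqrt N},\qquad \frac{M\rho}{\sqrt N}\le\frac{\eta}{27\rho^2}\le\frac\mu{16}.$$
By A4 and Lemma 7.1,
$$H_n\succeq\nabla^2L_{s,s+n}(\theta)-2M\rho\sqrt n\,I\succeq\frac{n\mu}4I,$$
$$\|\nabla Q_n(\theta)\|\le\|\nabla L_{s,s+n}(\theta)\|+\frac M2\sum_{i\le n}\rho_i^2\le\sqrt{2\Lambda nb}+\frac{\mu\rho\sqrt n}{16}=\frac{\sqrt2+1}{16}\mu\rho\sqrt n.$$
Since $w_n-\theta=-H_n^{-1}\nabla Q_n(\theta)$, it follows that
$$\|w_n-\theta\|\le\frac{\sqrt2+1}{4}\,\frac{\rho}{\sqrt n}\le\frac{\rho}{\sqrt{2n}}\le\rho_{n+1}.$$
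By (4), $w_n\in\Theta$, so $c_{n+1}=w_n$. This completes the induction and proves (a).

Let $n=t-s$ and $\|v-\theta\|\le2\rho_n$. Then $\|v-c_i\|\le3\rho_i$ for all $i\le n$, so
$$E_n(v)\le\frac{9M}2\sum_{i\le n}\rho_i^3\le\frac{27M\rho^3}{2\sqrt N}\le\frac\eta2.$$
Together with (5), this gives (b). Finally, $U_{s,t}(w_n)\le Q_n(\theta)+\eta/2\le L_{s,t}(\theta)+\eta$, which is (c). ∎

### 7.2 Analysis of the knockout

**Lemma 7.3.** *Assume A1–A3, P1, P2 and $N\ge\max\{m,8\Lambda b\rho^2/\eta^2\}$. Then*
$$\hat F(t)\le\hat F(s)+C(s,t)+\beta+\epsilon\qquad\text{for all }0\le s<t\le T,\tag{6}$$
*including those $s$ that have been deleted.*

*Proof.* We use induction on $t$, so assume (6) for all right endpoints below $t$. Let $(s_0,\theta)$ minimize $\hat F(s)+L_{s,t}(w)$ over all $s<t$ and $w\in\Theta$, and call the minimum $V$. Define
$$\Psi(s)=\hat F(s)+L_{s,t}(\theta)-V\ge0,\qquad s<t.$$
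Then $\Psi(s_0)=0$, and we must show that $\hat F(t)\le V+\beta+\epsilon$.

*Step 1: if $\Psi(s)\le\epsilon$, then $(s,t]$ is balanced at $\theta$.* For $s\le j<t$, the induction hypothesis gives
$$\Psi(j)=\Psi(s)+\hat F(j)-\hat F(s)-L_{s,j}(\theta)\le\beta+2\epsilon.$$
For $j<k<t$, it then gives
$$L_{j,k}(\theta)=\Psi(j)-\Psi(k)+\hat F(k)-\hat F(j)\le C(j,k)+2\beta+3\epsilon\le C(j,k)+b.$$
For $k=t$, the bound $V\le\hat F(j)+C(j,t)$ gives $L_{j,t}(\theta)\le C(j,t)+\Psi(j)\le C(j,t)+b$.

*Step 2: if $\Psi(s)\le\epsilon$ and $s$ loses to $s'$ at a time $u<t$, then $\Psi(s')\le\Psi(s)+2\eta$.* Let $a$ be the size of the block, write $\{s,s'\}=\{s_1,s_2\}$ with $s_1<s_2$, and let $v=\hat\theta_{s_2,u}$. The schedule ensures that
$$s_2-s_1<a,\qquad Na\le u-s_2\le u-s\le(N+1)a.$$
Both $(s,u]$ and $(s_2,u]$ lie in $(s,t]$, so they are balanced at $\theta$ by Step 1. By P2(a) for $(s_2,u]$,
$$\|v-\theta\|\le\rho/\sqrt{Na}\le2\rho/\sqrt{u-s}.$$
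Hence P2(b) applies to $(s,u]$ at $v$. By (4) and Lemma 7.1(ii), $\Theta$ contains the balls of radius $r/2$ about $\theta$ and about $v$.

Define
$$\Delta(w)=\hat F(s')+L_{s',u}(w)-\hat F(s)-L_{s,u}(w).$$
Then $\Delta(\theta)=\Psi(s')-\Psi(s)$. The outcome of the comparison, P1 for $s'$ and P2(b) for $s$ together give $\Delta(v)\le\eta$. Up to sign and an additive constant, $\Delta$ equals $f=L_{s_1,s_2}$. We claim that $\|\nabla f\|\le\sqrt{2\Lambda ab}$ at one of the points $\theta$ and $v$.

- If $s=s_1$, balance gives $f(\theta)\le C(s_1,s_2)+b$. Lemma 7.1(i) applies at $\theta$.
- If $s=s_2$, then $\Delta(v)\le\eta$ and the induction hypothesis give
$$f(v)\le\eta+\hat F(s_2)-\hat F(s_1)\le C(s_1,s_2)+\beta+\epsilon+\eta\le C(s_1,s_2)+b.$$
Lemma 7.1(i) applies at $v$.

Expanding $f$ about that point, we obtain
$$|f(\theta)-f(v)|\le\sqrt{2\Lambda ab}\,\frac{\rho}{\sqrt{Na}}+\frac{\Lambda a}2\,\frac{\rho^2}{Na}\le\frac\eta2+\frac{\eta^2}{16b}\le\eta.$$
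Thus $\Delta(\theta)\le2\eta$, whatever the size of the block.

*Step 3: conclusion.* Start from $s_0$. Whenever the current candidate is deleted before time $t$, pass to the candidate that beat it. The levels of these comparisons increase strictly and lie in $\{1,\dots,J\}$. By Step 2, $\Psi$ stays at most $2J\eta\le\epsilon$ along the way. We end at some $s\in R_t$ with $\Psi(s)\le2J\eta$.

We have $\hat C(s,t)\le L_{s,t}(\theta)+\eta$. This is immediate if $t-s\le N$, and otherwise it follows from Step 1 and P2(c). Therefore
$$\hat F(t)\le V+(2J+1)\eta+\beta\le V+\beta+\epsilon.\qquad∎$$

*Proof of Theorem 4.1.* Lemmas 7.2 and 7.3 give (6). Put $\tilde C(s,t)=\hat C(s,t)$ if $s=\tau^*(t)$, and $\tilde C(s,t)=C(s,t)+\epsilon$ otherwise. We always have $\hat C\ge C$, by construction for short segments and by P1 for long ones. For $s=\tau^*(t)$, (6) gives $\hat C(s,t)\le C(s,t)+\epsilon$. By (6) again, $\hat F$ satisfies the unpruned recursion (2) with costs $\tilde C$, and $\tau^*(t)$ attains its minimum. This proves (i).

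For (ii), at most $2(N+1)$ candidates have age $t-s$ below $2(N+1)$. If the age lies in $[(N+1)2^j,(N+1)2^{j+1})$ with $1\le j\le J$, then the level-$j$ block of $s$ was due before $t$ and contains only one candidate. This range of ages meets at most $N+2$ such blocks. Hence $|R_t|\le(N+2)(J+2)$. Each candidate stores $\hat F(s)$ and at most one summary. ∎

### 7.3 Proofs of Theorem 4.2 and Proposition 4.3

*Proof of Theorem 4.2.* Set
$$K=T^2\Lambda D\Big(1+\frac{TD^2}{\rho^2}\Big),\qquad \omega=\min\Big\{\frac{\eta}{16K},\frac{\rho}{\sqrt T}\Big\},\qquad \zeta=\log\frac{4T^2}\delta+d\log\Big(3+\frac{2D}\omega\Big),$$
$$\lambda=\frac{16\zeta}\eta,\qquad N=\Big\lceil\max\Big\{m,\ \frac{512\lambda\Lambda^2\rho^4\log T}{\eta}\Big\}\Big\rceil.$$
Since $\Lambda\rho^2=256\kappa^2b$, we have $\zeta=O(d\log\Gamma)$, so $N$ has the stated order. Moreover, $N$ is at least each of $8\Lambda b\rho^2/\eta^2$, $8\lambda\Lambda\rho^2$ and $\zeta$. We may assume $N<T$, since otherwise no summary is used. For the analysis, let the summary of every $s$ run until time $T$.

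Fix $s$ and put $X_i=(\xi_i/p_i-1)B_i$. Then
$$U_{s,s+n}-L_{s,s+n}=Z_n+\eta/8,\qquad Z_n=\sum_{i=N+1}^n(X_i+\lambda W_i).$$
By A1, $0\le B_i(v)\le\Lambda\|v-c_i\|^2/2$, so $B_i^2/p_i\le W_i$. The function $Z_n$ is Lipschitz on $\Theta$ with constant $T^2(\Lambda D+\lambda\Lambda^2D^3)\le K$.

Fix $v\in\Theta$ and let $X_i'=X_i\mathbf 1\{\lambda B_i/p_i\le1\}$, with all functions evaluated at $v$. The point $c_i$ is determined before $\xi_i$ is drawn. Apply $e^y\le1+y+y^2$, valid for $y\le1$, to $y=\pm\lambda\xi_iB_i/p_i$. It shows that both $e^{-\lambda X_i}$ and $e^{\lambda X_i'}$ have conditional expectation at most $e^{\lambda^2W_i}$. By Markov's inequality for the two resulting supermartingales, with probability at least $1-2e^{-\zeta}$,
$$\max\Big\{-\sum_{i=N+1}^nX_i,\ \sum_{i=N+1}^nX_i'\Big\}\le\lambda\sum_{i=N+1}^nW_i+\frac\eta{16}.\tag{7}$$
Take an $\omega$-net of $\Theta$ with at most $(1+2D/\omega)^d$ points. With probability at least $1-\delta/2$, (7) holds for all $s$, all $n$ and all net points. On this event $Z_n\ge-\eta/16-K\omega\ge-\eta/8$ throughout $\Theta$, which is P1.

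For P2, let $(s,s+n]$ be balanced at $\theta$. Assume inductively that $\|c_i-\theta\|\le\rho/\sqrt i$ for $N<i\le n$, which is vacuous when $n=N$. Let $v\in\Theta$ satisfy $\|v-\theta\|\le2\rho/\sqrt n$, and let $v'$ be a nearest net point. Then $\|v'-c_i\|\le4\rho/\sqrt i$, so
$$\frac{\lambda B_i(v')}{p_i}\le\frac{8\lambda\Lambda\rho^2}N\le1,\qquad \sum_{i=N+1}^nW_i(v')\le\frac{64\Lambda^2\rho^4\log T}{N}\le\frac{\eta}{8\lambda}.$$
Thus $X_i'=X_i$ at $v'$, and (7) gives $Z_n(v')\le\eta/4+\eta/16$. Hence $U_{s,s+n}(v)\le L_{s,s+n}(v)+\eta/2$, which implies (b). Taking $v=\theta$ gives (c). By P1 and Lemma 7.1(ii), it follows that $\|c_{n+1}-\theta\|\le\rho/\sqrt{2n}$. This proves (a) and continues the induction.

Lemma 7.3 and the proof of Theorem 4.1 now give part (i) and the bound on $|R_t|$. Each summary retains at most $N(1+\log T)$ observations in expectation. By the Chernoff bound, it retains more than four times that number with probability at most $e^{-N}$. A union bound over $s$ adds failure probability $Te^{-N}\le\delta/2$. ∎

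*Proof of Proposition 4.3.* Let $\pi_i=\psi'(x_i^\top\theta_i)$. The tangent lines of $\psi$ at $\pm(AB+1)$ give constants $c,c'>0$ with $\psi(a)-\pi_ia\ge c|a|-c'$ for all real $a$ and all $i$. The entries of $x_ix_i^\top$ are bounded, and those of $(y_i-\pi_i)x_i$ are centered and uniformly sub-exponential. Let $m=\lceil\max(b,c''\log T)\rceil$ with $c''$ a large constant. By Bernstein's inequality and a union bound, with probability at least $1-1/T$ every window of length $m$ satisfies
$$\sum x_ix_i^\top\succeq\frac{m\sigma}2I,\qquad \Big\|\sum(y_i-\pi_i)x_i\Big\|\le\frac{mc\sigma}{4B}.$$
The Hessian of $l_i$ is $\psi''(x_i^\top\theta)x_ix_i^\top$, so A1, A2 and A4 hold on any fixed ball.

On each window we also have $\sum|x_i^\top\theta|\ge m\sigma\|\theta\|/(2B)$, and hence
$$L_{s,s+m}(\theta)\ge m\Big(\frac{c\sigma\|\theta\|}{4B}-c'\Big).$$
On the other hand, $C(s,s+m)+b\le m(\psi(0)+1)$. Every $\theta$ appearing in A3 therefore has norm at most $4B(c'+\psi(0)+1)/(c\sigma)$. So A3 holds with $r=1$ once the radius of $\Theta$ exceeds this value by one. Enlarging $\Lambda$ to at least $8b$ gives $\Lambda=O(1+\beta)$. ∎

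### 7.4 Proofs of the lower bounds

We reduce from the index problem. Alice holds $k$ bits, Bob holds an index $j$, and Alice sends one message to Bob. If Bob recovers the $j$th bit with probability at least $2/3$ on every input, the message has $\Omega(k)$ bits, even with shared randomness (Kremer et al., 1999). In both proofs Alice runs the algorithm on a prefix and sends its memory to Bob, who completes the sequence.

*Proof of Theorem 5.1.* By rescaling the data we may take $\beta=1/4$. Let
$$n=\big\lfloor\min\{(6000\epsilon)^{-2},(T/10^5)^{2/3}\}\big\rfloor,\qquad h=\frac1{500\sqrt n}\ge12\epsilon.$$
Fix a unit vector $e$. Choose unit vectors $u_s$, for $n<s<2n$, that are orthogonal to $e$ and satisfy $|u_s^\top u_{s'}|\le1/2$ for $s\ne s'$. They exist by Hoeffding's inequality for random sign vectors, since $d-1>16\log n$. Put
$$q_s=\sqrt{s\Big(1-\frac{s}{100n}\Big)}\quad(n\le s\le2n),\qquad q_s=\frac sn\,q_n\quad(0\le s<n).$$

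Alice holds signs $\sigma_s$ for $n<s<2n$. Let $P_s=\sigma_su_s/100$ in this range and $P_s=0$ otherwise. She supplies the $2n$ observations whose partial sums are $q_se+P_s$. Bob holds $j$ and appends $T-2n$ copies of $v=-u_j/(10\sqrt n)$.

The partial sums of $z_i-v$ are
$$Y_s=q_se+\frac{s\,u_j}{10\sqrt n}+P_s\quad(s\le2n),\qquad Y_s=Y_{2n}\quad(s>2n).$$
A segmentation with $k$ change-points has cost equal to a constant minus $G/2$, where
$$G=\sum_{i=0}^k\frac{\|Y_{\tau_{i+1}}-Y_{\tau_i}\|^2}{\tau_{i+1}-\tau_i}-\frac k2.$$
Write $G(s)$ for the value of $G$ with a single change at $s$. An $\epsilon$-optimal segmentation has $G\ge\max_sG(s)-4\epsilon$.

*One change.* Direct calculation gives
$$\frac{\|Y_s\|^2}s=1+h\,\sigma_su_s^\top u_j+\frac{10^{-4}}s,\qquad n<s<2n,$$
and the last term is at most $h/16$. For all other $s$ this ratio is at most $1$, with equality at $s=n$ and $s=2n$. In particular, $\|Y_s\|^2\le3n$ for all $s$. The term $\|Y_T-Y_s\|^2/(T-s)$ vanishes for $s\ge2n$, and otherwise it is at most $12n/(T-2n)\le h/16$. Consequently:

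- $G(n)\ge1/2$, and $G(s)\le1/2+5h/8$ for every $s\ne j$;
- $G(j)\ge1/2+h$ if $\sigma_j=1$;
- $G(j)\le1/2-7h/8$ if $\sigma_j=-1$.

*No change.* Here $G=2n/T<1/4$.

*At least two changes.* On $[n,2n]$ the derivative of $s\mapsto q_s$ lies in $[0,1/(2\sqrt n)]$. The squared one-step increments of $Y_s-P_s$ therefore sum to at most $1+1/4+1/100=1.26$. Also $\sum_i\|P_{\tau_{i+1}}-P_{\tau_i}\|^2\le4k\cdot10^{-4}$. The Cauchy–Schwarz and triangle inequalities give, for $k\ge2$,
$$G\le\big(\sqrt{1.26}+0.02\sqrt k\big)^2-k/2\le1.26-0.45k\le0.36.$$

Since $4\epsilon\le h/3$, every $\epsilon$-optimal segmentation has exactly one change-point, and this point equals $j$ if and only if $\sigma_j=1$. Bob thus solves the index problem on $n-1$ bits. The comparisons have slack at least $h/24$, so the conclusion survives rounding the data to $O(\log T)$ bits per coordinate. ∎

*Proof of Theorem 5.2.* We adapt the circle construction of Munteanu et al. (2018). Let $k=\lfloor(T/\lceil\beta\rceil)^{1/10}\rfloor\ge5$, and let $u_1,\dots,u_k$ be equally spaced on the unit circle. Put
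$$q=\lceil\beta\rceil k^5,\qquad n=kq,\qquad \gamma=\sqrt{\beta/(2n)},\qquad a=\gamma\cos(2\pi/k),\qquad h=\gamma-a\ge8\gamma/k^2.$$
Alice holds bits $\sigma_i\in\{0,1\}$ and supplies $q$ copies of $(\sigma_iu_i,0,a)$ for each $i$. Bob appends $T-n$ copies of $(0,\gamma u_j,0)$. Every loss is nonnegative, is $1$-strongly convex and vanishes at a point of the unit disc. This verifies A2 and A3. Any segmentation with a change costs at least $2\beta$, and a single change at $n$ costs exactly $2\beta$.

Suppose $\sigma_j=0$. All hinge terms vanish at $\theta=\gamma u_j$, so the segmentation with no change costs at most $\beta+n\gamma^2/2=5\beta/4$. Every $\epsilon$-optimal segmentation then has no change.

Suppose $\sigma_j=1$, and consider any $\theta$. If $\|\theta-\gamma u_j\|\le h/2$, the hinge terms contribute at least $qh/2\ge\sqrt{8q\beta/k^5}>2\beta$. Otherwise Bob's observations contribute at least
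$$\frac{(T-n)h^2}8\ge\frac{4\beta(T-n)}{nk^4}\ge2\beta,$$
because $T\ge nk^4$. The segmentation with no change therefore costs at least $3\beta>2\beta+2\epsilon$, and it is not $\epsilon$-optimal.

The report thus reveals $\sigma_j$, and the algorithm needs $\Omega(k)$ bits. ∎
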